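# Feedback on the Perturbation Size Gives Optimal Jacobian Estimates in Simultaneous Perturbation Algorithms With Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive simultaneous perturbation algorithm estimates a Jacobian (Hessian) matrix from noisy measurements while searching for a root. Spall (2009) proved that the estimate converges when the perturbation size follows a fixed schedule and the Jacobian has two further derivatives. This paper selects the perturbation size by feedback and averages the same per-iteration estimates with signed weights. We assume that the dimension is fixed, the root lies in a known compact convex set, the root-finding function is strongly monotone about the root, and the noise is conditionally centered with a bounded moment of order above two. The estimate then converges almost surely whenever the Jacobian is continuous. Let $d=2$ for loss measurements and $d=1$ for direct measurements of the root-finding function. If the measured function has Hölder smoothness $\beta>d$, the mean-squared error after $N$ measurements is $O((\log N/N)^{(\beta-d)/\beta})$. With loss measurements, that of the minimizer is $O((\log N/N)^{(\beta-1)/\beta})$. The algorithm does not know $\beta$, the noise level, or the regularity constants. Under Gaussian noise, no procedure that is nearly optimal at some higher smoothness can remove these logarithms. If such a procedure fixes its measurement points in advance, it incurs a second logarithm for almost every lower $\beta$.**

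***Index Terms*—Adaptive estimation, Jacobian matrix, minimax rate, root-finding, simultaneous perturbation stochastic approximation (SPSA), unknown smoothness.**

## I. Introduction

Second-order stochastic approximation methods estimate derivatives from differences of noisy measurements. A small perturbation amplifies the noise, while a large one introduces bias. The best compromise depends on the smoothness of the function, which is seldom known in a black-box problem. This paper determines the cost of not knowing it and gives an algorithm that attains that cost.

We seek a root $\theta^*$ of $g:\mathbb R^p\to\mathbb R^p$, together with $H^*=H(\theta^*)$, where $H=\partial g/\partial\theta^T$. In the *root-finding setting*, noisy values of $F=g$ are measured, and we put $d=1$. In the *loss setting*, $g$ is the gradient of a loss $L$, only noisy values of $F=L$ are measured, and we put $d=2$. Thus $H$ is the $d$th derivative of $F$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|X\|_q=(E\|X\|^q)^{1/q}$.

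Spall [15] introduced per-iteration estimates of $H$ that use at most four measurements in any dimension. Spall [16, Theorems 1 and 2] added feedback and weighting, and proved almost sure (a.s.) convergence for three-times differentiable $g$ and perturbation sizes $c_k=c/(k+1)^\gamma$. Adding the squared bias, of order $c_k^4$, to the variances in [16, Sect. VI] and tuning $\gamma$ gives the orders $N^{-1/2}$ in the loss setting and $N^{-2/3}$ in the root-finding setting. That calculation gains nothing from further smoothness and does not cover rougher functions. Other per-iteration estimates appear in Prashanth *et al.* [13] and Zhu [19]. Pachal *et al.* [11] reduce the bias to an order chosen in advance, and Yu *et al.* [17] treat Lipschitz Hessians.

When the Hölder smoothness $\beta$ is *known*, the optimal rates are well understood. Following Fabian [4], Polyak and Tsybakov [12] obtained the optimal squared error $N^{-(\beta-1)/\beta}$ for the minimizer. Their kernel method also gives $N^{-(\beta-d)/\beta}$ for the $d$th derivative. Bach and Perchet [2], Akhavan *et al.* [1], Zhang *et al.* [18], and Loginov *et al.* [10] study the dependence on $p$, again for a given $\beta$.

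For unknown smoothness, Lepskii [8] and Brown and Low [3] showed that pointwise estimation from passive data costs a logarithmic factor. In the present problem there is a further difficulty, because the measurements must be divided among about $\log N$ candidate perturbation sizes. Grill *et al.* [6] and Locatelli and Carpentier [9] study unknown smoothness in global bandit optimization, and Shi *et al.* [14] tune a difference interval under bounded noise of known level. We know of no earlier result giving the exact adaptive rate for $H^*$ or $\theta^*$ in the setting considered here.

Under the noise and stability conditions of Section II, we prove the following.

1. The Jacobian estimate converges a.s. if $H$ is merely continuous (Theorem 1). This removes two derivatives from the hypotheses of [16, Theorems 1 and 2].
2. One algorithm has mean-squared error $O((\log N/N)^{(\beta-d)/\beta})$ for every $\beta>d$, with a corresponding rate for $\theta^*$ (Theorem 2). It can also be given a nominal smoothness $\bar\beta$. It then attains the known-smoothness rate at $\bar\beta$, with no logarithm, and keeps the adaptive rate at every smaller $\beta$.
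3. Under Gaussian noise, these rates are optimal among procedures that adapt to $\beta$. Designs without feedback must replace $\log N$ by at least $\log^2N$, along a subsequence, for almost every $\beta$ in their range of adaptation (Theorem 3).

Several ingredients are borrowed. The per-iteration estimates are Spall's, the kernel weights come from [12], and the comparison of neighboring scales comes from [8]. The counter that lets later tests overturn earlier ones is adapted from the noisy search of Feige *et al.* [5]. The two-point lower bound follows [3] and [8]. The new element is an allocation rule for which dividing the measurements among scales and guarding against false alarms together cost only one logarithm.

## II. Algorithm and the Per-Iteration Estimates

Let $\Theta$ be a known compact convex set, let $\Pi$ be the projection onto it, and let $\Theta^+=\Theta+[-1,1]^p$. An *iteration* draws its random perturbations independently of the past and takes at most four measurements in $\Theta^+$. We use the following conditions.

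**C.0:** For some $2<q\le4$ and $\sigma<\infty$, each measurement error has conditional mean zero and conditional $q$th absolute moment at most $\sigma^q$. The conditioning is on all earlier iterations and the current perturbations.

**C.1:** $\theta^*\in\Theta$, $g(\theta^*)=0$, and for some $\mu>0$, $(\theta-\theta^*)^Tg(\theta)\ge\mu\|\theta-\theta^*\|^2$ on $\Theta^+$.

**C.2:** $F$ is $d$ times continuously differentiable on a neighborhood of $\Theta^+$.

**C.3:** With $k_\beta=\lceil\beta\rceil-1$, the derivatives of $F$ of orders $0,\dots,k_\beta$ are bounded by $M$ on $\Theta^+$. The derivative of order $k_\beta$ is Hölder there, with exponent $\beta-k_\beta$ and constant $M$.

For $\beta>d$, let $\mathcal F(\beta)$ be the class of $F$ satisfying C.1–C.3 with given $M$ and $\mu$. The algorithm uses none of $q,\sigma,\mu,M,\beta$. Its one optional input is $\bar\beta\in(d,\infty]$, with default $\bar\beta=\infty$.

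Write $y(\cdot)$ for a noisy measurement of $F$. Let $\Delta,\tilde\Delta$ be independent vectors of independent symmetric $\pm1$ variables. For a center $\theta\in\Theta$ and $|t|\le1/2$, define

$$\Phi(t)=\tfrac12\,[y(\theta+t\Delta)-y(\theta-t\Delta)]\,\Delta^T\qquad(r=1),\tag{2.1}$$

$$\begin{aligned}\Phi(t)=\tfrac14\,[&y(\theta+t\Delta+t\tilde\Delta)-y(\theta+t\Delta)\\&-y(\theta-t\Delta+t\tilde\Delta)+y(\theta-t\Delta)]\,(\tilde\Delta\Delta^T+\Delta\tilde\Delta^T)\qquad(r=2).\end{aligned}\tag{2.2}$$

The *target* $A$ is the $r$th derivative of $F$ at $\theta$, where $1\le r\le d$. When $r=d$, the ratio $\Phi(t)/t^r$ is the per-iteration estimate of [16, eq. (2.2)], with all perturbation sizes equal to $t$.

Section IV constructs an estimate of $A$ for any integer budget $n\ge3$, using a deterministic number of measurements between $n$ and $132n$. Denote it by $\mathsf H(\theta,n)$ when $r=d$. In the loss setting, let $\mathsf G(\theta,n)$ be the estimate with $r=1$, written as a column. In the root-finding setting, let $\mathsf G(\theta,n)$ be the average of $n$ measurements at $\theta$. Every call uses new measurements.

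Starting from any $\hat\theta_1\in\Theta$, the algorithm runs epochs $s=2,3,\dots$, with $n=2^s$ and $n'=2+\lceil n/s^3\rceil$:

$$\vartheta_0=\hat\theta_{s-1},\qquad\vartheta_{i+1}=\Pi\big[\vartheta_i-s^{-1}\mathsf G(\vartheta_i,n')\big],\qquad\theta_s^\circ=\vartheta_{s^3},\tag{2.3a}$$

$$\bar H_s=\mathsf H(\theta_s^\circ,n),\tag{2.3b}$$

$$\hat\theta_s=\Pi\big[\theta_s^\circ-B_s^{-1}\mathsf G(\theta_s^\circ,n)\big].\tag{2.3c}$$

Here $B_s=\bar H_s$ if the smallest singular value of $\bar H_s$ is at least $1/s$, and $B_s=I_p$ otherwise. After $N$ measurements, the outputs $\bar H^{(N)}$ and $\hat\theta^{(N)}$ are those of the last completed epoch. Epoch $s$ uses a deterministic number of measurements of order $2^s$, so this epoch has $2^s\asymp N$.

Below, $C$ and the meaning of "large" depend only on $p,\Theta,\bar\beta$, the constants in the conditions assumed, and any constant fixed in the statement at hand. When C.3 is not assumed, they may depend on $F$. Bounds for a call to $\mathsf G$ or $\mathsf H$ hold conditionally on the preceding history, uniformly in the center.

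## III. Signed Weighting and Error in the Per-Iteration Estimate

Fix a center, an order $r$, and a budget $n$. Put

$$\lambda=\log_2n,\qquad J=\Big\lceil\frac{\lambda}{2d}\Big\rceil,\qquad j_0=\max\Big\{1,\Big\lceil\frac\lambda{2\bar\beta}\Big\rceil\Big\}.$$

*Level* $j\in\{j_0,\dots,J\}$ uses perturbations of size at most $2^{-j}$ and a kernel of degree at most $\ell_j=1+\lceil\lambda/j\rceil$. Letting the degree vary with the level removes the need for an upper bound on $\beta$.

With $P_i$ the Legendre polynomials, define

$$K_j(u)=\sum_{i=0}^{\ell_j}(2i+1)\frac{P_i^{(r)}(0)}{r!}P_i(u).$$

If $u$ is uniform on $[-1,1]$, orthogonality gives

$$E[K_j(u)u^i]=\mathbf 1\{i=r\},\qquad0\le i\le\ell_j.\tag{3.1}$$

By the polynomial bounds in the Appendix, $|K_j|\le(\ell_j+1)^6\le\kappa_j$ on $[-1,1]$, where $\kappa_j=(3+\lambda/j)^6$. Also,

$$\kappa_j\le(1+i-j)^6\kappa_i\qquad(1\le j\le i).\tag{3.2}$$

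One iteration at level $j$ draws $u,\Delta,\tilde\Delta$ independently and returns

$$Z=2^{rj}K_j(u)\,\Phi(2^{-j}u).$$

This is Spall's estimate multiplied by the weight $K_j(u)u^r$, which has mean one and may be negative. By C.0, the conditional mean $A_j$ of $Z$ depends on the past only through the center. Let $b_j=\|A_j-A\|$.

*Lemma 1:* Under C.0 and C.2, $\|Z\|_q\le C\kappa_j2^{rj}$. If $r=d$ and $\omega$ is the modulus of continuity of $H$ on $\Theta^+$, then

$$b_j\le C\kappa_j\,\omega(2^{1-j}\sqrt p).\tag{3.3}$$

If C.3 holds with $\beta>r$, then

$$b_j\le C\kappa_j2^{rj}\,(2^{-j\beta}+n^{-1}).\tag{3.4}$$

*Proof:* The moment bound follows from C.0 and the boundedness of $F$ on $\Theta^+$.

Let $\phi(t)$ be the expectation of the noise-free version of $\Phi(t)$. Then $A_j=2^{rj}E[K_j(u)\phi(2^{-j}u)]$. The coefficient of $t^r$ in the Taylor expansion of $\phi$ is $A$. For (2.1), this follows from $E\Delta\Delta^T=I_p$. For (2.2), the bracket has $t^2$-coefficient $2\tilde\Delta^TH\Delta$, and $E[(\tilde\Delta^TH\Delta)\tilde\Delta\Delta^T]=H$.

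By (3.1), a Taylor polynomial of $\phi$ of any degree between $r$ and $\ell_j$ contributes exactly $A$ to $A_j$. Expansion to degree $d\le\ell_j$ gives (3.3). For (3.4), expand to degree $\min\{k_\beta,\ell_j\}$. If $k_\beta\le\ell_j$, the remainder is at most $C2^{-j\beta}$. Otherwise it is at most $C2^{-j(\ell_j+1)}\le C/n$. *Q.E.D.*

## IV. Feedback on the Perturbation Size

### A. Selection Rule

Let $m=\lceil n/J\rceil$, so that $m\asymp n/\log n$. Start at level $J$, the smallest perturbation size, with a counter equal to zero. Perform $8J$ *rounds*.

A round at level $j>j_0$ generates $m$ pairs $(Z_i',Z_i)$, with $Z_i'$ at level $j-1$ and $Z_i$ at level $j$. Put $W_i=2^{-rj}(Z_i'-Z_i)$. The round *agrees* if

$$\Big\|\frac1m\sum_{i=1}^mW_i\Big\|\le\frac{200\,\hat v}{\sqrt m},\qquad\hat v=1+\frac1m\sum_{i=1}^m\|W_i\|^2.\tag{4.1}$$

An agreement raises the counter by one, and a disagreement lowers it by one. The counter may become negative. When it reaches 4, the level changes to $j-1$ and the counter is reset to zero. Once level $j_0$ is reached, each remaining round consists of $2m$ iterations whose results are ignored.

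Let $\hat j$ be the final level. The estimate $\hat A$ is the average of $n$ new values of $Z$ at level $\hat j$. The total number of iterations is $16Jm+n\le33n$.

Levels with negligible bias are typically passed in a few rounds. To stop the search, a disagreement must persist for a number of rounds of order $\log n$, which makes a false stop very unlikely.

### B. Error at the Selected Level

The conditional mean of $W_i$ at level $j$ is $\delta_j=2^{-rj}(A_{j-1}-A_j)$. By Lemma 1 and (3.2), its conditional $L^q$ norm is at most $C\kappa_j$.

*Lemma 2:* Assume C.0 and C.2, and fix $a>0$. Suppose that integers $j_0\le j^\circ\le j^*\le J$ satisfy $j^\circ\ge a\lambda$ and

$$\|\delta_j\|\le m^{-1/2}\qquad\text{for all }j^*<j\le J.\tag{4.2}$$

Then, for large $n$, $\|\hat A-A\|\le\max_{j^\circ\le j\le J}b_j+\zeta$, where

$$\|\zeta\|_q\le C\Big(\mathbf 1\{j^\circ>j_0\}\,2^{rj^\circ}m^{-1/2}+2^{rj^*}n^{-1/2}\Big).\tag{4.3}$$

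*Proof:* The proof has four parts. Note that $\kappa_j\le C$ for $j\ge j^\circ$. In a round at level $j$, write $\xi_i=W_i-\delta_j$ and $\bar\xi=m^{-1}\sum_i\xi_i$. Probabilities for a round are conditional on the history before it.

*Part (i): A round at a level $j>j^*$ rarely disagrees.* Let $v_i$ be the conditional expectation of $\|\xi_i\|^2$ given everything before the $i$th pair, and let $V=m^{-1}\sum_iv_i$. For an integer $l\ge0$, on the event $2^l\le1+V<2^{l+1}$ we have

$$m\bar\xi=\sum_{i=1}^m\xi_i\,\mathbf 1\{v_1+\dots+v_i\le2^{l+1}m\}.$$

The indicators are predictable, so the right side has second moment at most $2^{l+1}m$. Chebyshev's inequality and summation over $l$ give

$$P\big(\|\bar\xi\|>46(1+V)m^{-1/2}\big)\le\sum_{l\ge0}\frac{2^{l+1}}{46^2\,4^l}<2^{-9}.\tag{4.4}$$

Next, (A.1) with exponent $q/2$ gives

$$E\Big|\frac1m\sum_i(\|\xi_i\|^2-v_i)\Big|^{q/2}\le Cm^{1-q/2}.$$

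Since $q>2$, for large $n$ the following holds with probability at least $1-2^{-9}$:

$$1+V\le2+\frac1m\sum_i\|\xi_i\|^2\le2+2(\hat v-1)+2\|\delta_j\|^2\le4\hat v.$$

Together with (4.2) and (4.4), this shows that the left side of (4.1) is at most $185\,\hat v\,m^{-1/2}$ with probability at least $1-2^{-8}$. A disagreement therefore has probability at most $2^{-8}$.

*Part (ii): The search reaches $j^*$.* Suppose $\hat j>j^*$. Then all $8J$ rounds took place at levels above $j^*$, fewer than $J$ levels were passed, and the final counter is at most 3. The agreements thus outnumber the disagreements by less than $4J$, so there were more than $2J$ disagreements. By Part (i), successive conditioning, and a union bound over sets of $2J$ rounds,

$$P(\hat j>j^*)\le\binom{8J}{2J}2^{-16J}\le2^{-8J}\le n^{-2}.\tag{4.5}$$

*Part (iii): A large change in bias is rarely passed.* Consider any level $j>j_0$ with $\delta_j\ne0$. Agreement implies

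$$\|\delta_j\|\le\|\bar\xi\|+200\,\hat v\,m^{-1/2}.$$

The right side has expectation at most $C\kappa_j^2m^{-1/2}$. Hence each round at this level agrees with probability at most

$$\pi_j=C\kappa_j^2m^{-1/2}/\|\delta_j\|.$$

If $\pi_j\le1/2$, then $(1-\pi_j)/\pi_j$ raised to the value of the counter is a nonnegative supermartingale during the stay at level $j$. It starts at one, so the counter reaches 4 with probability at most $(\pi_j/(1-\pi_j))^4\le(2\pi_j)^4$. The last bound is trivial if $\pi_j>1/2$. In all cases,

$$\|\delta_j\|\,P(\hat j<j)^{1/4}\le C\kappa_j^2m^{-1/2}.\tag{4.6}$$

*Part (iv): Combining the errors.* By telescoping,

$$\|\hat A-A\|\le\max_{j^\circ\le j\le J}b_j+\sum_{j_0<j\le j^\circ}2^{rj}\|\delta_j\|\,\mathbf 1\{\hat j<j\}+\|\hat A-A_{\hat j}\|.$$

The sum is empty if $j^\circ=j_0$. Otherwise, by Minkowski's inequality, (4.6), and (3.2), its $L^4$ norm is at most

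$$Cm^{-1/2}\sum_{1\le j\le j^\circ}2^{rj}\kappa_j^2\le C2^{rj^\circ}m^{-1/2}.$$

Given the rounds, (A.1) bounds the $L^q$ norm of the last term by $C\kappa_{\hat j}2^{r\hat j}n^{-1/2}$. On $\{\hat j\le j^*\}$, this is at most $C2^{rj^*}n^{-1/2}$, by (3.2). On $\{\hat j>j^*\}$, it is at most $C2^{rJ}n^{-1/2}\le C$. By (4.5), the latter event contributes at most $Cn^{-2/q}\le Cn^{-1/2}$. This proves (4.3). *Q.E.D.*

### C. Error Under Hölder Smoothness

For finite $\beta\le\bar\beta$, define

$$\psi_n=\begin{cases}(\log n/n)^{1/(2\beta)}&\text{if }\beta<\bar\beta,\\ n^{-1/(2\beta)}&\text{if }\beta=\bar\beta.\end{cases}\tag{4.7}$$

*Lemma 3:* Under C.0, C.2, and C.3, with $d\le\beta\le\bar\beta$ and $\beta>r$, we have $\|\hat A-A\|_q\le C\psi_n^{\beta-r}$.

*Proof:* Bounded values of $n$ are covered by Lemma 1, so let $n$ be large. For $j-1\ge\lambda/(4\beta)$, (3.4) gives

$$\|\delta_j\|\le C(2^{-j\beta}+n^{-1}).\tag{4.8}$$

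If $\beta<\bar\beta$, take

$$j^\circ=j^*=\min\{J,\ \lceil\log_2(1/\psi_n)\rceil+c_0\},$$

where $c_0$ is a positive integer. Then $j^*\ge\max\{j_0,\lambda/(4\beta)\}$ for large $n$. Because $2^{-J}\le\psi_n$, we also have $2^{-j^*}\asymp\psi_n$. Since $\psi_n^\beta\asymp m^{-1/2}$, (4.8) implies (4.2) when $c_0$ is a sufficiently large constant.

If $\beta=\bar\beta$, take $j^\circ=j^*=j_0$. Again $2^{-j^*}\asymp\psi_n$. Now (4.8) gives $\|\delta_j\|\le Cn^{-1/2}\le m^{-1/2}$ for $j>j_0$, and the first term of (4.3) is absent.

In both cases the right side of (4.3) is at most $C\psi_n^{\beta-r}$. Finally, (3.4) and $2^{rJ}\le Cn^{1/2}$ give

$$\max_{j^*\le j\le J}b_j\le C(\psi_n^{\beta-r}+n^{-1/2})\le C\psi_n^{\beta-r}.$$

Lemma 2 completes the proof. *Q.E.D.*

## V. Convergence Theory With Noisy Measurements

We first control the centers. Put $\epsilon_n=\psi_n^{\beta-1}$ in the loss setting and $\epsilon_n=n^{-1/2}$ in the root-finding setting.

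*Lemma 4:* Assume C.0–C.3 with $d\le\beta\le\bar\beta$. Then

$$\|\mathsf G(\theta,n)-g(\theta)\|_q\le C\epsilon_n,\tag{5.1}$$

and, with $n=2^s$,

$$\|\theta_s^\circ-\theta^*\|_q\le Cs^{3/2}\epsilon_n.\tag{5.2}$$

*Proof:* Inequality (5.1) follows from Lemma 3 when $d=2$ and from (A.1) when $d=1$.

By C.3, $\|g(\theta)\|\le C\|\theta-\theta^*\|$ on $\Theta$. With C.1, this gives, for large $s$,

$$\|\theta-\theta^*-s^{-1}g(\theta)\|\le\Big(1-\frac\mu{2s}\Big)\|\theta-\theta^*\|.$$

The projection is nonexpansive, so

$$\|\vartheta_{i+1}-\theta^*\|_q\le\Big(1-\frac\mu{2s}\Big)\|\vartheta_i-\theta^*\|_q+\frac{C\epsilon_{n'}}s.$$

After $s^3$ steps, the error is at most $Ce^{-\mu s^2/2}+C\epsilon_{n'}$. Since $\epsilon_{n'}\le Cs^{3/2}\epsilon_n$, (5.2) follows for large $s$. The other values of $s$ are covered by the boundedness of $\Theta$. *Q.E.D.*

The next result treats both settings of [16, Theorems 1 and 2]. Its first part applies to any convergent search method.

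*Theorem 1 (Convergence):* Assume C.0 and C.2.

(a) Let the centers $\theta_s^\circ\in\Theta$ in (2.3b) be produced by any rule based on earlier measurements. If $\theta_s^\circ\to\theta^*$ a.s., then $\bar H_s\to H^*$ a.s.

(b) If C.1 also holds, algorithm (2.3) satisfies $\hat\theta^{(N)}\to\theta^*$ and $\bar H^{(N)}\to H^*$ a.s.

*Proof:* For (a), we apply Lemma 2 with $r=d$, $n=2^s$, and

$$j^\circ=\max\{j_0,\lceil J/2\rceil\},\qquad j^*=\Big\lceil\frac{\log_2m}{2d}\Big\rceil.$$

Since $\bar\beta>d$, the ratio $j^\circ/s$ converges to a positive number below $1/(2d)$, while $j^*/s\to1/(2d)$. Hence $j^\circ\le j^*\le J$ for large $s$.

By (3.3), $\max_{j\ge j^\circ}b_j\to0$ uniformly in the center. For large $s$ and $j>j^*$, it follows that $\|\delta_j\|\le2^{-dj^*}\le m^{-1/2}$. Thus (4.2) holds.

The first term in (4.3) decays geometrically in $s$. The second is at most $C(m/n)^{1/2}\le Cs^{-1/2}$. The variable $\zeta_s$ for epoch $s$ therefore satisfies

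$$\sum_sE\zeta_s^q\le C\sum_ss^{-q/2}<\infty,$$

where the sums run over large $s$. Hence $\bar H_s-H(\theta_s^\circ)\to0$ a.s., and continuity of $H$ proves (a).

For (b), C.2 implies C.3 with $\beta=d$ and some $M$. By (5.2), $\|\theta_s^\circ-\theta^*\|_q$ decays geometrically. So does $\|\hat\theta_s-\theta^*\|_q$, by (5.1) and

$$\|\hat\theta_s-\theta^*\|\le\|\theta_s^\circ-\theta^*\|+s\|\mathsf G(\theta_s^\circ,n)\|.$$

Both sequences thus converge a.s. to $\theta^*$, and (a) applies. *Q.E.D.*

## VI. Rate of Convergence With Unknown Smoothness

*Theorem 2 (Adaptive Rate):* Run algorithm (2.3) with any $\bar\beta\in(d,\infty]$, and assume C.0. For every finite $\beta\in(d,\bar\beta]$ and all large $N$,

$$\sup_{F\in\mathcal F(\beta)}\|\bar H^{(N)}-H^*\|_q\le C\psi_N^{\beta-d},\tag{6.1}$$

$$\sup_{F\in\mathcal F(\beta)}E\|\hat\theta^{(N)}-\theta^*\|^2\le\begin{cases}C\psi_N^{2(\beta-1)}&\text{in the loss setting},\\ C/N&\text{in the root-finding setting},\end{cases}\tag{6.2}$$

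where $\psi_N$ is given by (4.7). For each $F\in\mathcal F(\beta)$, moreover,

$$\|\bar H^{(N)}-H^*\|=o\big(\psi_N^{\beta-d}\sqrt{\log N}\big)\quad\text{a.s.}$$

*Proof:* It suffices to consider a large epoch $s$, with $n=2^s\asymp N$. Put $x=\theta_s^\circ-\theta^*$ and $\eta=\min\{1,\beta-d\}$. By C.3,

$$\|H(\theta_s^\circ)-H^*\|\le C\|x\|^\eta,\qquad\|g(\theta_s^\circ)-H^*x\|\le C\|x\|^{1+\eta}.\tag{6.3}$$

*Part (i): The Jacobian estimate.* Lemma 3, (5.2), and (6.3) give

$$\|\bar H_s-H^*\|_q\le C\psi_n^{\beta-d}+C(s^{3/2}\epsilon_n)^\eta.$$

In both settings $\epsilon_n\le\psi_n^{\beta-d+1}$. Also $\eta(\beta-d+1)>\beta-d$, and $\psi_n$ decays geometrically in $s$. The second term is therefore negligible, which proves (6.1). For any $\tau>0$,

$$P\big(\|\bar H_s-H^*\|>\tau\psi_n^{\beta-d}\sqrt s\big)\le C\tau^{-q}s^{-q/2}.$$

The Borel–Cantelli lemma gives the a.s. rate.

*Part (ii): The Newton step.* Condition C.1 implies $v^TH^*v\ge\mu\|v\|^2$ for all $v$, so the singular values of $H^*$ are at least $\mu$.

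Take $s\ge2/\mu$. On the event $\|\bar H_s-H^*\|\le\mu/2$, we have $B_s=\bar H_s$ and $\|B_s^{-1}\|\le C$. Off this event, $\|B_s^{-1}\|\le Cs$, and $B_s$ is either $\bar H_s$ or $I_p$. Using Part (i), we obtain

$$\|B_s-H^*\|\le C\|\bar H_s-H^*\|,\qquad E\|B_s^{-1}\|^2\le C\big(1+s^2\psi_n^{2(\beta-d)}\big)\le C.\tag{6.4}$$

From (2.3c) and (6.3),

$$\|\hat\theta_s-\theta^*\|\le\|B_s^{-1}\|\Big(\|B_s-H^*\|\,\|x\|+C\|x\|^{1+\eta}+\|\mathsf G(\theta_s^\circ,n)-g(\theta_s^\circ)\|\Big).$$

Given the history through (2.3a), Lemma 3 and (6.3) bound the second moment of $\bar H_s-H^*$ by $C(\psi_n^{2(\beta-d)}+\|x\|^{2\eta})$. Given the history through (2.3b), inequality (5.1) applies to the last term. With (6.4), these facts yield

$$E\|\hat\theta_s-\theta^*\|^2\le Cs^2\Big(\psi_n^{2(\beta-d)}E\|x\|^2+E\|x\|^{2+2\eta}\Big)+C\epsilon_n^2.\tag{6.5}$$

Let $q'=\min\{q,2+2\eta\}>2$. By (5.2) and the boundedness of $\Theta$,

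$$E\|x\|^2\le Cs^3\epsilon_n^2,\qquad E\|x\|^{2+2\eta}\le C(s^{3/2}\epsilon_n)^{q'}.$$

The first term of (6.5) is therefore $o(\epsilon_n^2)$, which proves (6.2). *Q.E.D.*

With $\bar\beta=4$ in the loss setting, or $\bar\beta=3$ in the root-finding setting, Theorem 2 recovers the orders $N^{-1/2}$ and $N^{-2/3}$ of Section I. The same run also covers every rougher class. With $\bar\beta=\infty$, it improves those orders by a power of $N$ whenever $\beta>4$ or $\beta>3$, respectively. For infinitely differentiable $F$ satisfying C.1, the mean-squared error of $\bar H^{(N)}$ is then $O(N^{-1+\tau})$ for every $\tau>0$.

## VII. Accuracy Relative to Other Procedures

We now compare Theorem 2 with arbitrary, possibly randomized, procedures. They take $N$ measurements at sequentially chosen points of $\mathbb R^p$. The errors are independent $N(0,\sigma_0^2I)$ variables with $\sigma_0>0$.

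Let $\theta_0$ be an interior point of $\Theta$. Define $F_0(\theta)=\mu\|\theta-\theta_0\|^2$ in the loss setting and $F_0(\theta)=2\mu(\theta-\theta_0)$ in the root-finding setting. Assume $M$ is large enough that $F_0$ satisfies C.3 with constant $M/2$ for all $\beta>d$. This requirement depends only on $p$, $\mu$, and $\Theta$.

The quantity to be estimated is either $T=H^*$, with $r=d$, or, in the loss setting, $T=\theta^*$, with $r=1$. Write

$$R_N(F)=E_F\|\hat T-T\|^2,\qquad R_N(\beta)=\sup_{F\in\mathcal F(\beta)}R_N(F),\qquad\rho=\frac{\beta-r}\beta.$$

A design is *open-loop* if its points are generated before any measurement is seen, independently of the noise. The points may depend on $N$ and on $\theta_0$.

*Theorem 3 (Lower Bounds):* In the setting above, the following hold.

(a) Every procedure has $\liminf_NN^\rho R_N(\beta)>0$ for every $\beta>d$.

(b) If $R_N(F_0)=O(N^{-b})$, then for every $\beta>d$ with $\rho<b$,

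$$\liminf_N\,(N/\log N)^\rho R_N(\beta)>0.$$

(c) If, in addition, the design is open-loop, then for Lebesgue-almost every such $\beta$,

$$\limsup_N\,(N/\log^2N)^\rho R_N(\beta)>0.$$

Part (a) is the classical bound and is included for completeness. The function $F_0$ belongs to every class. Hence the hypothesis of (b) holds, with some $b>\rho$, for any procedure that comes within a factor $N^{o(1)}$ of the minimax rate at some smoothness above $\beta$. Parts (a) and (b) thus match (6.1) and the loss-setting case of (6.2).

*Proof:* Let $\chi$ be smooth, with values in $[0,1]$, equal to one on the ball of radius $1/2$ and zero outside the unit ball. Put $\varphi(z)=z_1^r\chi(z)$, multiplied by the first unit vector in the root-finding setting. For small $a,h>0$, let

$$F_1(\theta)=F_0(\theta)+ah^\beta\varphi\big((\theta-\theta_0)/h\big).$$

The added term satisfies C.3 with constant $Ca$, and it changes the Jacobian by at most $Cah^{\beta-d}$. For small $a$, therefore, $F_1$ satisfies C.3 and its Jacobian has symmetric part at least $\mu I_p$.

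If $r=d$, the root remains $\theta_0$, and $H_{11}^*$ changes by $d!\,ah^{\beta-d}$. If $r=1$ and $d=2$, then for small $h$ the root moves by $ah^{\beta-1}/(2\mu)$ along the first axis and stays in $\Theta$. Thus $F_1\in\mathcal F(\beta)$, and the two values $T_0,T_1$ of the target satisfy

$$\tau:=\|T_1-T_0\|\asymp ah^{\beta-r}.$$

Let $P_0,P_1$ be the corresponding laws, and let $\mathcal E=\{\|\hat T-T_0\|\ge\tau/2\}$. Then

$$P_0(\mathcal E)\le4R_N(F_0)/\tau^2,\qquad R_N(F_1)\ge\tfrac14\tau^2\,(1-P_1(\mathcal E)).\tag{7.1}$$

For a measurement at $X_k$, the one-step likelihood ratio has conditional second moment $\exp(\|F_1(X_k)-F_0(X_k)\|^2/\sigma_0^2)$ under $P_0$. Successive conditioning and the Cauchy–Schwarz inequality give, for any sequential design,

$$P_1(\mathcal E)^2\le P_0(\mathcal E)\exp\big(a^2Nh^{2\beta}/\sigma_0^2\big).\tag{7.2}$$

*Part (a).* Take $h=N^{-1/(2\beta)}$ and $a^2\le\sigma_0^2\log2$. By (7.2), either $P_0(\mathcal E)\ge1/4$ or $P_1(\mathcal E)\le2^{-1/2}$. In either case, (7.1) gives $R_N(\beta)\ge\tau^2/16$.

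*Part (b).* Take $h=(\log N/N)^{1/(2\beta)}$ and $a^2<\sigma_0^2(b-\rho)$. Then $P_0(\mathcal E)=O(N^{\rho-b})$, so (7.2) gives $P_1(\mathcal E)\to0$. The claim follows from (7.1).

*Part (c).* Define

$$S_N(h)=\sum_{k=1}^N\Big(\frac{\|X_k-\theta_0\|}h\Big)^{2r}\mathbf 1\{\|X_k-\theta_0\|\le h\}.$$

Termwise integration gives $\int_0^\infty S_N(h)\,dh/h\le N/(2r)$. Substitute $h=h_N(\beta)=(\log^2N/N)^{1/(2\beta)}$ to obtain

$$\int_d^\infty ES_N(h_N(\beta))\,\frac{d\beta}{\beta^2}\le\frac N{r\log(N/\log^2N)}.$$

The law of an open-loop design does not depend on $F$. By Fatou's lemma, for almost every $\beta$ there are a constant $K$ and a subsequence of $N$ along which

$$ES_N(h_N(\beta))\le KN/\log N.$$

Fix such a $\beta$ with $\rho<b$, and take $h=h_N(\beta)$. Along the subsequence, the event $\mathcal D=\{S_N(h)\le4KN/\log N\}$ has probability at least $3/4$ under both laws.

Since $\|\varphi(z)\|\le\|z\|^r\mathbf 1\{\|z\|\le1\}$, on $\mathcal D$ we have

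$$\sum_k\|F_1(X_k)-F_0(X_k)\|^2\le a^2h^{2\beta}S_N(h)\le4Ka^2\log N.$$

Computing the second moment of the likelihood ratio conditionally on the design gives

$$P_1(\mathcal E\cap\mathcal D)^2\le N^{4Ka^2/\sigma_0^2}P_0(\mathcal E)=O\big(N^{4Ka^2/\sigma_0^2+\rho-b}\big).$$

For small $a$, this tends to zero. Hence $P_1(\mathcal E)\le1/4+o(1)$ along the subsequence, and (7.1) proves (c). *Q.E.D.*

Comparing (c) with Theorem 2 shows that feedback improves the order of the error, even against open-loop designs that are told where the root is.

## VIII. Conclusions

Feedback on the perturbation size, combined with signed weights, makes the simultaneous perturbation Jacobian estimate adapt to the smoothness of the problem. Under C.0 and C.1, continuity of the Jacobian suffices for a.s. convergence. Over Hölder classes, not knowing the smoothness has the effect of replacing $N$ by $N/\log N$, and under Gaussian noise this cost is unavoidable. The same conclusion holds for estimating the minimizer from loss measurements.

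Unlike [16], the algorithm works in epochs and requires a known compact set containing the root. The constants in (4.1) were chosen for the proof, and we have neither optimized the dependence on $p$ nor studied finite-sample performance. Asymptotic normality and the noise-free results of [16, Sect. VII] are not addressed.

## Appendix

This appendix states the standard inequalities used above.

For real martingale differences and $1<t<\infty$, Burkholder's inequality [7, Theorem 2.10] states that $E|\sum_i\xi_i|^t\le C_tE(\sum_i\xi_i^2)^{t/2}$. Consequently, if $E\|\xi_i\|^t\le b^t$ for all $i$, then

$$E\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|^t\le\begin{cases}Cb^tn^{1-t}&\text{if }1<t\le2,\\ Cb^tn^{-t/2}&\text{if }t\ge2.\end{cases}\tag{A.1}$$

The vector and matrix cases follow coordinatewise, and the bounds also hold conditionally on the initial history.

The Legendre polynomials satisfy $|P_i|\le1$ on $[-1,1]$. For uniform $u$, they satisfy $E[P_i(u)P_l(u)]=\mathbf 1\{i=l\}/(2i+1)$. Markov's polynomial inequality gives $|P_i^{(r)}|\le i^{2r}$ on $[-1,1]$.
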